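# Universal Classroom Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one fixed sequence of examples can teach a target to every student in the iterative classroom model of Yeo et al. (2019), whatever the student's initial state and however large its learning rate. With true labels this is impossible. We prove that a teacher who chooses the labels can do it in every dimension $d\ge2$, without observing anyone. If feature vectors may be long, three examples suffice for any accuracy $\epsilon$, and two do not. In general, $\mathcal O\big(1+\frac{\log(1/\epsilon)}{\log(1+\rho)}\big)$ examples suffice, where $\rho$ is the smallest learning rate times the largest squared feature norm. This bound does not depend on the number of students, the dimension, or the spread of the learning rates. It is optimal up to a logarithmic factor even among omniscient teachers, and up to a constant when $\rho\ge\log\frac1\epsilon$. The constructions use the curvature of the hypothesis space to cancel the unknown learning rate. Among semialgebraic convex bodies, polytopes are the only hypothesis spaces where this fails.

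## 1 Introduction

In iterative machine teaching, a teacher steers a gradient descent learner to a target model by choosing its training data. A student's response to an example is proportional to its learning rate, so an example that suits one student is too weak for a second and too strong for a third. It therefore seems that a more diverse class must take longer to teach. We show that it need not.

**Individual teaching.** Liu et al. (2017) obtain linear convergence for one student whose state and learning rate are known. Liu et al. (2018) replace direct observation by queries. Lessard, Zhang, and Zhu (2019) treat features and labels as the inputs of a time-optimal control problem, and Liu et al. (2021) show that synthesized labels can speed up learning. A single example can suffice if it is computed from the student's state and learning rate (Zhang et al. 2022).

**Classroom teaching.** Zhu, Liu, and Lopes (2017) construct common training sets for batch learners, and Zhang et al. (2023) teach several nonparametric learners, each with its own target. The closest work is that of Yeo et al. (2019), whose model we adopt. There, $N$ students run projected gradient descent on a common stream of examples in $\mathbb R^d$. An omniscient teacher needs
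$$\mathcal O\Big(k\Big(\kappa+\frac1\rho\Big)\log\frac1\epsilon\Big)\tag{1}$$
examples, where $k\le\min\{d,N\}$ is the rank of the students' errors and $\kappa$ is the ratio of the largest learning rate to the smallest. (The factor $\kappa+1/\rho$ is the order of $1/\alpha_{\min}$ in their Remark 1, with their static magnitude.) They propose splitting a diverse class into homogeneous groups. We know of no published improvement of (1).

### 1.1 Overview of our Approach

We call a sequence of examples fixed in advance a *lecture*. It is *universal* if it teaches all students whose learning rate is at least a given $\eta_{\min}$. This is the case $N=\kappa=\infty$, with no observations.

The strategy of Yeo et al. uses true labels and steps that increase no student's error. Their model requires neither, and we give up both. We also exploit the projection onto the hypothesis ball, which their analysis uses only as a nonexpansive map.

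A strong example presses all students against one boundary point. Because the boundary is curved, a student with learning rate $\eta$ misses this point by an amount proportional to $1/\eta$. The next gradient step multiplies the miss by $\eta$. The learning rate cancels, and all students make the same move into the interior.

Several ingredients have precedents.

- Pressing against a wall to erase an unknown state is the idea behind sensorless manipulation (Erdmann and Mason 1988).
- A long projected step approximates linear optimization, and does so exactly on polytopes (Mortagy, Gupta, and Pokutta 2020; Woodstock 2025). We use the error term of this approximation.
- Compensating for an unknown gain with a common input is a goal of ensemble control (Li and Khaneja 2009). Composite pulses do so order by order (Brown, Harrow, and Chuang 2004).
- Our recursion (6) is modelled on the algorithm of Schur (1917).

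In a different setting, Musat and Boumal (2026) show that a fixed number of large steps reaches arbitrary accuracy on separable logistic regression.

**Contributions.** We give a universal lecture of three examples for long feature vectors (Theorem 1). For an arbitrary feature bound, we give a universal lecture that removes both $k$ and $\kappa$ from (1) (Theorem 2). We prove a nearly matching lower bound, which already holds for a fully known class with $\kappa=2$ (Theorem 3). We then treat fluctuating learning rates (Theorem 5), characterize the semialgebraic hypothesis spaces that admit universal lectures (Theorem 6), and draw the consequences for partitioning.

## 2 The Model

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{Proj}$ for the Euclidean projection onto the hypothesis space. Logarithms are natural unless a base is shown. The constants in $\mathcal O$, $\Omega$ and $\Theta$ bounds on numbers of examples or students are absolute.

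**Parameters.** Features satisfy $\|x\|\le D_{\mathcal X}$, and labels are real. The hypothesis space $\mathcal W\subset\mathbb R^d$ is a ball centred at the origin. After rescaling states and labels, its radius is $1$. The target is $w^*\in\mathcal W$ and the accuracy is $\epsilon\in(0,\frac12]$. We set
$$A:=D_{\mathcal X}^2,\qquad \rho:=\eta_{\min}A,\qquad U(\rho,\epsilon):=1+\frac{\log(1/\epsilon)}{\log(1+\rho)}.$$

**Classroom.** A student has an initial state $w^0\in\mathcal W$ and a learning rate $\eta\ge\eta_{\min}>0$. On each example it takes one projected gradient step on the loss $\frac12(\langle w,x\rangle-y)^2$. For a unit vector $u$, a strength $a\in[0,A]$ and $b\in\mathbb R$, let $[u,a,b]$ denote the example $(x,y)=(\sqrt a\,u,\sqrt a\,b)$. It acts by
$$w\mapsto\mathrm{Proj}\big(w+\eta a\,(b-\langle w,u\rangle)\,u\big).\tag{2}$$
This map is Lipschitz with constant $\max\{1,|1-\eta a|\}$.

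**Teacher.** Our teacher knows only $w^*$, $\eta_{\min}$, $A$ and $\epsilon$. A label is *true* if $b=\langle w^*,u\rangle$. It is *bounded* if $|b|\le2$, that is, at most twice the largest prediction that a hypothesis can make on the example.

**Teaching objective.** A lecture of length $T$ is *$\epsilon$-universal* if
$$\|w^T-w^*\|\le\epsilon\qquad\text{for all }w^0\in\mathcal W\text{ and all }\eta\ge\eta_{\min}.$$
Such a lecture meets both the worst-student and the average-student objective of Yeo et al. in every classroom with rates at least $\eta_{\min}$.

## 3 Universal Classroom Teaching

Proofs are collected in the Appendix.

### 3.1 Long Feature Vectors

**Example construction.** Choose orthonormal vectors $v,z$ with $w^*=-\|w^*\|v$. Put $r:=\max\{\|w^*\|,\rho^{-1/3}\}$ and $p:=z+rv$. The lecture is
$$[v,\ A,\ 1],\qquad\Big[z,\ \frac{Ar}{\|p\|^2},\ 1\Big],\qquad\Big[\frac p{\|p\|},\ A,\ \frac1{\|p\|}\Big].\tag{3}$$
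The first example collects the class near $v$. The second moves a student to about $z+v/G$, where $G=\eta Ar/\|p\|^2$. On the third, the student's residual in the direction $p$ is proportional to $1/G$ and its step size is proportional to $G$. It moves by about $-p$ and lands near $z-p=-rv$.

**Theorem 1.** *Let $d\ge2$ and $\rho\ge(5/\epsilon)^3$. Then the lecture (3) is $\epsilon$-universal. If $\epsilon<1-\|w^*\|$, then no lecture with fewer than three examples is $\epsilon$-universal, for any $\rho$.*

**Remark 1.** Each label in (3) is correct for some hypothesis in $\mathcal W$: the first for $v$, and the other two for $z$. The class learns $w^*$ from examples that describe other concepts.

### 3.2 Arbitrary Feature Vectors

The lecture (3) cancels the learning rate to first order in $1/\eta$. When $\rho$ is moderate, we must cancel it to high order.

**Teaching protocol.** The lecture has four phases.

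1. *Gather* the class near a boundary point.
2. *Steer* it along the boundary, so that each fast student's position becomes a prescribed function of its learning rate.
3. *Release* it into the interior. The prescribed function is the one for which these steps lead to the target.
4. *Review* with true labels, for the students too slow to follow the release.

**Example construction.** Choose orthonormal $e_1,e_2$ with $w^*=(1-\Delta)e_1$ and $\Delta\in[0,1]$. Let
$$u(\theta):=\cos\theta\,e_1+\sin\theta\,e_2,\qquad K:=\max\{2^{42},\rho^{1/3}\},\qquad q:=5/K.$$
The review has length $\ell:=0$ if $\rho\ge2^{126}$, and otherwise
$$\ell:=\big\lceil\rho^{-1}\log(4/\epsilon)\big\rceil+126\big\lceil\log_2(4/\epsilon)\big\rceil.$$
The release has length $m:=\max\{\ell,\lceil4\log(4/\epsilon)/\log K\rceil\}$.

We work backwards from the target, using power series in a variable $s$ that stands for $K/(\eta A)$. The depths below the boundary during the release are
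$$r_0:=\Delta,\qquad r_{k+1}:=\Delta q^{k+1}-\frac s{K-s}\big(r_k-\Delta q^{k+1}\big).\tag{4}$$
The angles during the steering start from $\theta_0:=2\arcsin\sqrt{r_m/2}$ and continue by
$$c_k:=\theta_k(0),\qquad H_k:=\frac{\tan(\theta_k-c_k)}s,\qquad J_k:=(1-s)H_k,\tag{5}$$
$$\theta_{k+1}:=c_k+\arcsin\frac{2H_k}{\sqrt{1+J_k^2}}-\arctan J_k.\tag{6}$$
The teacher needs only the numbers $c_0,\dots,c_{4m-1}$, so all series can be truncated at degree $4m$.

> **Algorithm 1. UCT: Universal classroom teaching**
>
> **Input:** target $w^*$, lower bound $\eta_{\min}$, feature bound $A$. **Goal:** accuracy $\epsilon$.
>
> 1. If $\rho<2^{126}$, give $\lceil2\log(8/\epsilon)/\log(1+\rho)\rceil$ copies of $[e_1,A,2]$.
> 2. For $k=4m-1,\dots,0$, give $[u(c_k),A/K,2]$.
> 3. For $k=m,\dots,1$, give $[e_1,A,1-\Delta q^k]$.
> 4. If $\rho<2^{126}$, then for $i=0,\dots,126$ give a block of copies of $[e_1,2^{-i}A,1-\Delta]$. Block $0$ has $\lceil\rho^{-1}\log(4/\epsilon)\rceil$ copies, and each later block has $\lceil\log_2(4/\epsilon)\rceil$.

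**Theorem 2.** *Let $d\ge2$ and $\rho>0$. Algorithm 1 gives an $\epsilon$-universal lecture with bounded labels and length $\mathcal O(U(\rho,\epsilon))$. The length never exceeds $(8/\rho+1100)\log(8/\epsilon)$.*

**Remark 2.** For $\rho\ge1$ the length is $\mathcal O(\log\frac1\epsilon)$, against $\mathcal O(k\kappa\log\frac1\epsilon)$ in (1). For $\rho\le1$ it is $\mathcal O(\frac1\rho\log\frac1\epsilon)$, which is what (1) gives for the slowest student taught alone. We have not optimized the constants.

### 3.3 Lower Bounds

**Theorem 3.** *Let $\|w^*\|\le\frac12$, $\epsilon\le\frac14$ and $U=U(\rho,\epsilon)$. There is a classroom of $\mathcal O(U^3)$ students, with a common initial state and rates in $[\eta_{\min},2\eta_{\min}]$, with the following property. To bring all its students within $\epsilon$ of $w^*$, even an omniscient teacher needs*

1. *$\Omega(U)$ examples if $\rho\ge\log\frac1\epsilon$, whatever the labels;*
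2. *$\Omega(U/\log(1+U))$ examples for every $\rho>0$, if the labels are bounded.*

So in the first regime, the shortest universal lecture has length $\Theta(U)$. Teaching all possible students blindly then costs only a constant factor more than teaching one known, nearly homogeneous class.

Both the freedom to choose labels and the projection are necessary.

**Proposition 4.** *If $\epsilon<1-\|w^*\|$, then no lecture with true labels is $\epsilon$-universal. If the projection is removed from (2), then no lecture is $\epsilon$-universal, whatever its labels.*

## 4 Robust Universal Teaching

Noise in the observed states is irrelevant, since our teacher observes nothing. We consider two other changes to the model.

### 4.1 Noise in the Learning Rates

**Theorem 5.** *Let $d\ge2$ and $\rho\ge10^3$. Suppose that a student processes the three examples in (3) with rates $\eta_{(1)},\eta_{(2)},\eta_{(3)}\ge\eta_{\min}$. Then, for every initial state,*
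$$\|w^3-w^*\|\le5\rho^{-1/3}+2\left|\frac{\eta_{(3)}}{\eta_{(2)}}-1\right|.$$

Thus only the relative change between the last two steps matters. We claim no such stability for Algorithm 1. Both lectures also rely on accurate arithmetic, because one step can amplify a perturbation of the state by a factor of about $\eta A$.

### 4.2 Other Hypothesis Spaces

In this subsection, $\mathcal W$ is any compact convex set with nonempty interior, and features and labels are unrestricted.

**Theorem 6.** *Suppose that $\mathcal W$ is semialgebraic.*

1. *If $\mathcal W$ is not a polytope, then for all $w^*\in\mathcal W$, $\eta_{\min}>0$ and $\epsilon>0$ there is an $\epsilon$-universal lecture of three examples.*
2. *If $\mathcal W$ is a polytope and $\epsilon<\mathrm{dist}(w^*,\partial\mathcal W)$, then there is no $\epsilon$-universal lecture of any length.*

The first case includes ellipsoids in dimension at least two, and the nuclear-norm and spectral-norm balls of matrices of size at least $2\times2$. The second includes the $\ell_1$ and $\ell_\infty$ balls. It also includes intervals, so the assumption $d\ge2$ in Theorems 1 and 2 is needed.

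## 5 Classroom Partitioning

Yeo et al. evaluate a partition by the cost $T+\lambda S$. Here $T$ is the total number of examples, $S$ is the average number seen by a student, and $\lambda\ge0$ weighs the two. They find that small groups lower $S$ at the expense of $T$.

With long feature vectors, this trade-off disappears. If every student needs at least one example, then every partition costs at least $1+\lambda$. The lecture (3), given to the undivided class, costs $3(1+\lambda)$.

With shorter feature vectors, it is enough to let students leave early.

**Corollary 7.** *Let $d\ge2$. There is an infinite sequence of examples with bounded labels, depending only on $w^*$, $A$ and $\epsilon$, with the following property. Every student with any rate $\eta>0$ is within $\epsilon$ of $w^*$ at a time $t(\eta)=\mathcal O(U(\eta A,\epsilon))$ that does not depend on its initial state.*

If student $j$ is dismissed at time $t(\eta_j)$, its workload depends only on its own rate. The teacher's cost depends only on the slowest rate.

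## 6 A Worked Example

In place of simulations, we give an instance that can be checked by hand. Let $d=2$, $w^*=(-\frac12,0)$, $A=\frac52$ and $r=\frac12$. As pairs $(x,y)$, the lecture (3) is
$$\Big(\big(\sqrt{5/2},\,0\big),\ \sqrt{5/2}\Big),\qquad\big((0,1),\ 1\big),\qquad\Big(\big(1/\sqrt2,\,\sqrt2\big),\ \sqrt2\Big).$$
A student who starts at the origin with $\eta\ge10$ visits
$$w^1=(1,0),\qquad w^2=\frac{(1,\eta)}Z,\qquad w^3=w^2-\frac\eta Z\big(1-2(Z-\eta)\big)\big(\tfrac12,1\big),$$
where $Z=\sqrt{1+\eta^2}$. To four decimals:

| $\eta$ | $w^3$ |
|---|---|
| $10$ | $(-0.3484,\ 0.0993)$ |
| $10^2$ | $(-0.4850,\ 0.0100)$ |
| $10^3$ | $(-0.4985,\ 0.0010)$ |
| $10^6$ | $(-0.5000,\ 0.0000)$ |

## 7 Conclusion

We showed that a teacher who chooses the labels can teach a classroom of projected gradient descent learners at a cost set by its slowest student. The size, dimension and diversity of the class do not enter, and the teacher needs no feedback. The curvature of the hypothesis space makes this possible. Our upper and lower bounds match when $\rho\ge\log\frac1\epsilon$. For smaller $\rho$ they differ by a factor of $\mathcal O(\log(1+U))$, which we leave open.

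## Appendix: Proofs

### Proof of Theorem 5

Let $\delta:=\rho^{-1/3}\le0.1$. Then $\delta\le r\le1$ and $\|p\|^2=1+r^2\le2$.

*First example.* Write $w^0=hv+w_\perp$ with $w_\perp\perp v$, and let $g:=\eta_{(1)}A\ge\rho$. Before projection, the new state is
$$\big(1+(g-1)(1-h)\big)v+w_\perp.$$
Its norm is at least $1$, so $w^1$ is a unit vector, at an angle $\psi<\pi/2$ from $v$. We have $\|w_\perp\|^2\le2(1-h)$, and $(1+X)^2\ge4X$ for all $X$. Hence
$$\tan^2\psi\le\frac1{2(g-1)}\le\frac1\rho\le\delta^2.$$

*Second example.* Now write $w^1=hz+w_\perp$ with $w_\perp\perp z$. Then $|h|\le\delta$, $\|w_\perp\|\le1$, and $\langle w_\perp,v\rangle=\cos\psi\in[1-\delta^2/2,\,1]$. The quantity $G:=\eta_{(2)}Ar/\|p\|^2$ is at least $\rho r/2$, so
$$G\ge\frac1{2\delta^2},\qquad Gr\ge\frac1{2\delta}.$$
Before projection, the new state is $Lz+w_\perp$, where $L:=G-(G-1)h$ satisfies $|L/G-1|\le\delta$. Its norm $Z$ satisfies $0\le Z-L\le1/(2L)$. Thus $w^2=(Lz+w_\perp)/Z=\mathrm{Proj}(z+w_\perp/L)$, and
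$$\|w^2-z\|\le1/L\le0.23\,\delta.$$

*Third example.* Before projection, the new state is $w^2-(\eta_{(3)}/\eta_{(2)})\,\nu p$, where
$$\nu:=\frac Gr\big(\langle w^2,p\rangle-1\big)=\frac GZ\Big(\cos\psi-\frac{Z-L}r\Big).$$
The bounds above give
$$0\le\frac{Z-L}r\le\frac1{1.8\,Gr}\le1.12\,\delta,\qquad1-\delta\le\frac ZG\le1+1.01\,\delta.$$
Therefore $1-2.2\,\delta\le\nu\le1+1.12\,\delta$. The point $z-p=-rv$ is within $\delta$ of $w^*$, and projection does not increase the distance to $w^*$. So
$$\|w^3-w^*\|\le\delta+0.23\,\delta+\sqrt2\,\Big(2.2\,\delta+1.12\Big|\frac{\eta_{(3)}}{\eta_{(2)}}-1\Big|\Big),$$
which implies the claim. ∎

### Proof of Theorem 1

The first claim is Theorem 5 with equal rates.

For the second, discard the examples of strength $0$. If none remain, a student on the unit sphere is not taught. Otherwise let $[u,a,b]$ be the first one. We may assume $b\ge0$, because $[-u,a,-b]$ acts in the same way.

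For all large $\eta$, this example sends the state $-u$ exactly to $u$. A second example either has zero residual at $u$ and leaves it fixed, or takes it outside the ball for all large $\eta$. In both cases the student ends on the sphere, at distance at least $1-\|w^*\|$ from $w^*$. ∎

### Proof of Theorem 2

We first record how an example with $b=2$ acts.

**Lemma 8.** *Let $\Phi(w):=\mathrm{Proj}(w+g(2-\langle w,u\rangle)u)$, where $u$ is a unit vector and $g>0$.*

*(a) For all $w\in\mathcal W$, we have $\|\Phi(w)-u\|^2\le\|w-u\|^2/(1+g)$.*

*(b) If $g\ge1$, then $\Phi$ is $(\sqrt2/g)$-Lipschitz on $\mathcal W$.*

*Proof.* (a) Let $V:=w+\tau u$, where $\tau:=g(2-\langle w,u\rangle)\ge g$. If $\|V\|\le1$, then $\Phi(w)=V$ and $\|V-u\|^2\le2(1-\langle V,u\rangle)$. Hence
$$\|w-u\|^2=\|V-u\|^2+2\tau(1-\langle V,u\rangle)+\tau^2\ge(1+\tau)\|V-u\|^2.$$
If $\|V\|>1$, the claim follows from
$$\|w-u\|^2=\|V-(1+\tau)u\|^2=(\|V\|-1-\tau)^2+\|V\|(1+\tau)\|\Phi(w)-u\|^2.$$

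(b) Write $w=hu+w_\perp$ with $w_\perp\perp u$, and let $L:=2g-(g-1)h\ge g+1$. Then $V=Lu+w_\perp$, so $\Phi(w)=\mathrm{Proj}(u+w_\perp/L)$. The differential of $w\mapsto w_\perp/L$ is
$$\frac{dw_\perp}L+\frac{(g-1)\,w_\perp\,dh}{L^2}.$$
Its norm is at most $(\|dw_\perp\|+|dh|)/L\le\sqrt2\,\|dw\|/g$. Since $\mathcal W$ is convex and $\mathrm{Proj}$ is nonexpansive, the claim follows. ∎

For a real power series $f=\sum_if_is^i$, put $\|f\|_1:=\sum_i|f_i|$. This norm is submultiplicative, and $|f(s)|\le\|f\|_1$ for $s\in[0,1]$. Functions of a series are defined by substitution into their Taylor series, which commutes with evaluation at such $s$. Set
$$\beta:=2K^{-m/4}\le\min\{2^{-9},\ \epsilon/2\}.$$

**Lemma 9.** *The series (4)–(6) are well defined, and $\|\theta_k\|_1\le5^{k-4m}\beta$ for $0\le k\le4m$. For $s\in[0,1]$,*
$$0\le r_m(s)\le\dots\le r_0(s)\le1,\qquad\cos\theta_0(s)=1-r_m(s).$$

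*Proof.* Let $\mu:=s/(K-s)$, so that $\|\mu\|_1=1/(K-1)\le q/4$. By (4), $r_k=\Delta q^k(1+\xi_k)$, where
$$\xi_0=0,\qquad\xi_{k+1}=-\frac\mu q\,(1-q+\xi_k).$$
By induction, $\|\xi_k\|_1\le\frac13$. Since $q\le\frac12$, this gives the chain of inequalities.

The binomial series gives $\|\sqrt{1+\xi_m}\|_1\le2-\sqrt{2/3}<1.2$. Hence $\|\sqrt{r_m/2}\|_1\le0.85\,q^{m/2}$.

If $\|X\|_1\le0.01$, the Taylor series show that $\tan X$, $\arcsin X$ and $\arctan X$ have norm at most $1.01\|X\|_1$, and that $(1+X^2)^{-1/2}$ has norm at most $1.01$. So $\theta_0$ is defined, $\cos\theta_0=1-r_m$, and $\|\theta_0\|_1\le2q^{m/2}$. As $5^9<2^{21}\le\sqrt K$,
$$5^{4m}\|\theta_0\|_1\le2\,(5^9/K)^{m/2}\le\beta.$$

Suppose now that $\|\theta_k\|_1\le\beta$, and let $f:=\theta_k-c_k$. The series $\tan f$ has no constant term, so $H_k$ is a power series. We have $\|H_k\|_1\le1.01\|f\|_1$ and $\|J_k\|_1\le2.02\|f\|_1$. By (6),
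$$\|\theta_{k+1}\|_1\le|c_k|+1.01\,(2.05+2.02)\|f\|_1\le5\|\theta_k\|_1,$$
since $\|\theta_k\|_1=|c_k|+\|f\|_1$. Induction completes the proof. ∎

**Lemma 10.** *Let $s:=K/(\eta A)\le1$. A student with rate $\eta$ who begins phase 2 at $u(\theta_{4m}(s))$ ends the lecture at $w^*+\sin\theta_0(s)\,e_2$.*

*Proof.* All series are evaluated at $s$.

*Phase 2.* We show that $[u(c_k),A/K,2]$ sends $u(\theta_{k+1})$ to $u(\theta_k)$. Let $\phi:=\theta_{k+1}-c_k$. Here $\eta a=1/s$, so before projection the new state is
$$\frac{2-(1-s)\cos\phi}s\,u(c_k)+\sin\phi\;u(c_k+\pi/2).$$
The first coefficient exceeds $1$. The new state is therefore $u(c_k+\phi')$, where $|\phi'|<\pi/2$ and
$$\tan\phi'=\frac{s\sin\phi}{2-(1-s)\cos\phi}.$$
By (6), $\sqrt{1+J_k^2}\,\sin(\phi+\arctan J_k)=2H_k$. Expanding the sine gives $\sin\phi+J_k\cos\phi=2H_k$, that is,
$$\sin\phi=H_k\big(2-(1-s)\cos\phi\big).$$
Hence $\tan\phi'=sH_k=\tan(\theta_k-c_k)$, as required. Phase 2 ends at $u(\theta_0)=(1-r_m)e_1+\sin\theta_0\,e_2$.

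*Phase 3.* Before projection, $[e_1,A,1-\Delta q^k]$ changes only the first coordinate. It replaces the depth $r_k=1-\langle w,e_1\rangle$ by
$$\Delta q^k-\frac{K-s}s\big(r_k-\Delta q^k\big),$$
which equals $r_{k-1}$ by (4). Since $r_m\le r_{k-1}\le1$, the new point lies in $\mathcal W$, and projection does not move it. Phase 3 ends at $w^*+\sin\theta_0\,e_2$.

*Phase 4.* All residuals at this point are zero, so the student stays there. ∎

We now prove the theorem. Call a student *fast* if $\eta A\ge K^3$, and *slow* otherwise.

*Fast students.* Here $s=K/(\eta A)\le K^{-2}$. Compare the student with the student of the same rate in Lemma 10. At the start of phase 2, their distance is at most $2$. By Lemma 8(b), each of the $4m$ steering steps multiplies this distance by at most $\sqrt2\,s$. Each of the $m+\ell\le2m$ later steps multiplies it by at most $\eta A=K/s$. The final distance is at most
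$$2\,(\sqrt2\,s)^{4m}(K/s)^{2m}=2\,(2sK)^{2m}\le2\,(2/K)^{2m}\le\beta.$$
Since $|\sin\theta_0(s)|\le\beta$, we get $\|w^T-w^*\|\le2\beta\le\epsilon$.

*Slow students.* These exist only if $\rho<2^{126}$. Then phases 1 and 4 are present, and $\rho\le\eta A<2^{126}$.

By Lemma 8(a), phase 1 ends within $\epsilon/4$ of $e_1$. By the same lemma, a steering step does not increase the distance to $u(c_k)$, so it increases the distance to $e_1$ by at most $2|c_k|$. Lemma 9 gives $\sum_{k<4m}|c_k|\le\beta/4$. Hence phase 2 ends within $\epsilon/2$ of $e_1$.

All later features are parallel to $e_1$, and projection only scales a state down. So the component of the state orthogonal to $e_1$ has norm at most $\epsilon/2$ from then on.

Let $i\in\{0,\dots,126\}$ be the least index with $2^{-i}\eta A\le1$. At the start of block $i$, introduce a companion student with the same rate and first coordinate, and with no orthogonal component. All remaining updates have $\eta a\le1$ and are nonexpansive, so the two students stay within $\epsilon/2$ of each other.

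The companion moves along the segment towards $w^*$, and each step multiplies its error by $1-\eta a\in[0,1]$. In block $i$, this factor is at most $1-\rho$ if $i=0$, and at most $\frac12$ otherwise. That block therefore reduces the companion's error from at most $2$ to at most $\epsilon/2$. Again $\|w^T-w^*\|\le\epsilon$.

*Length.* If $\rho\ge2^{126}$, then $T=5m=5\lceil12\log(4/\epsilon)/\log\rho\rceil$, which satisfies both bounds. Otherwise $m=\ell$. Using $1/\log(1+\rho)\le1/\rho+1/2$, we get
$$T=\Big\lceil\frac{2\log(8/\epsilon)}{\log(1+\rho)}\Big\rceil+6\ell\le\Big(\frac8\rho+1100\Big)\log\frac8\epsilon.$$
This is $\mathcal O(U(\rho,\epsilon))$, because $\log(1+\rho)\le\min\{\rho,88\}$ in this case. Every example has $a\le A$ and $|b|\le2$. ∎

### Proof of Theorem 3

Rescale rates and strengths so that $\eta_{\min}=1$ and $A=\rho$. All students start at one fixed point of the unit sphere. Any run of an adaptive teacher is a sequence of examples, so it suffices to consider fixed sequences.

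Fix integers $T,n\ge1$, and let $M:=n(T+1)$. Suppose that $T$ examples bring the students with rates $1+i/M$, $0\le i\le M$, within $\epsilon$ of $w^*$. We show that
$$\log\frac1\epsilon\le\log6+2T\log(1+2\rho)+n\log\big(4e(T+1)\big)\tag{7}$$
in two cases: when $n=2T$, and when the labels are bounded and $n=2+\lceil52\rho T\rceil$.

*Running the lecture backwards.* Let $[u_k,a_k,b_k]$ be the $k$-th example from the end. Define polynomials in $\eta$ by $\Pi_0:=1$, $Q_0:=w^*$, and
$$B_k:=(1-\eta a_k)I+\eta a_ku_ku_k^\top,\qquad\Pi_k:=(1-\eta a_k)\Pi_{k-1},$$
$$Q_k:=B_kQ_{k-1}-\eta a_kb_k\Pi_{k-1}u_k,\qquad P_k:=\Pi_k^2-Q_k^\top Q_k.$$
Then $\deg P_k\le2T$ and $P_k(0)=1-\|w^*\|^2\ge\frac34$.

We have $B_k(I-\eta a_ku_ku_k^\top)=(1-\eta a_k)I$ and $B_ku_k=u_k$. So if the projection is inactive in the $k$-th step from the end, then
$$\Pi_kw^{T-k}-Q_k=B_k\big(\Pi_{k-1}w^{T-k+1}-Q_{k-1}\big).$$

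For each student, let $k\in\{0,\dots,T\}$ be least such that $\|w^{T-k}\|=1$. The projection is inactive in its last $k$ steps. Put $\Lambda:=(1+2\rho)^T$. For $\eta\in[1,2]$, each $B_j$ has operator norm at most $1+2\rho$. Hence $\|\Pi_kw^{T-k}-Q_k\|\le\Lambda\epsilon$ and $|\Pi_k|\le\Lambda$. As $w^{T-k}$ is a unit vector,
$$|P_k(\eta)|\le3\Lambda^2\epsilon.$$

*Extrapolating to $\eta=0$.* By the pigeonhole principle, some $n+1$ students share the same $k$. Their rates $\eta_0<\dots<\eta_n$ lie in $[1,2]$ and satisfy $|\eta_i-\eta_j|\ge|i-j|/M$. Let $F$ be the polynomial of degree at most $n$ that interpolates $P_k$ at these rates. Lagrange's formula gives
$$|F(0)|\le3\Lambda^2\epsilon\sum_{i=0}^n\frac{(2M)^n}{i!\,(n-i)!}=3\Lambda^2\epsilon\,\frac{(4M)^n}{n!}\le3\Lambda^2\epsilon\,\big(4e(T+1)\big)^n.$$
To prove (7), it remains to show that $F(0)\ge\frac12$. If $n=2T$, this holds because $F=P_k$.

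In the second case, consider complex $\zeta$ with $|\zeta|=6$. Each step of the recursion multiplies $\max\{|\Pi_j(\zeta)|,\|Q_j(\zeta)\|\}$ by at most $1+18\rho$. So
$$|P_k(\zeta)|\le2(1+18\rho)^{2T}\le2^{1+52\rho T}.$$
Hermite's formula for the interpolation error gives
$$|P_k(0)-F(0)|=\left|\frac1{2\pi\mathrm i}\oint_{|\zeta|=6}\ \prod_{i=0}^n\frac{-\eta_i}{\zeta-\eta_i}\cdot\frac{P_k(\zeta)}\zeta\,d\zeta\right|\le2^{-(n+1)}\,2^{1+52\rho T}\le\frac14.$$
This proves (7).

*The classroom.* Take the union of the grids above over all $T\le U$, with $n=2T$ if $\rho\ge1$ and $n=2+\lceil52\rho T\rceil$ if $\rho<1$. It has $\mathcal O(U^3)$ students. Suppose that $T$ examples teach it. We may assume $T\le U$. Also $T\ge1$, since the initial error is at least $\frac12$.

If $\rho\ge1$, then (7) gives
$$\log\tfrac1\epsilon=\mathcal O\big(T\log(1+\rho)+T\log(T+1)\big),$$
so $U=\mathcal O(T\log(1+U))$. If $\rho\ge\log\frac1\epsilon$, then $\rho>1$ and $T\le U\le1+2\rho$. In that case $\log(T+1)\le2\log(1+\rho)$, so $U=\mathcal O(T)$.

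If $\rho<1$ and the labels are bounded, the student with rate $1$ moves by at most $3\rho$ per step. It must travel at least $\frac14$, so $\rho T\ge\frac1{12}$ and $n=\mathcal O(\rho T)$. Now (7) gives $\log\frac1\epsilon=\mathcal O(\rho T\log(T+1))$. Since $\log(1+\rho)\ge\rho/2$, we again get $U=\mathcal O(T\log(1+U))$. ∎

### Proof of Proposition 4

Given a lecture with true labels, choose $\eta\ge\eta_{\min}$ such that $\eta a\ge2$ for every nonzero strength $a$ in it. Start the student on the unit sphere. Before projection, each nontrivial step multiplies one orthogonal component of $w-w^*$ by $1-\eta a\le-1$ and fixes the others. So a step without projection does not decrease the error, and a step with projection ends on the sphere. The error never falls below $1-\|w^*\|$.

Without projection, $w^T$ is a polynomial in $\eta$ whose value at $\eta=0$ is $w^0$. If it is bounded on $[\eta_{\min},\infty)$, then it is constant, so $w^T=w^0$. Some $w^0\in\mathcal W$ is at distance at least $1$ from $w^*$. ∎

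### Proof of Theorem 6

*Part 1.* Let $\sigma(u):=\max_{w\in\mathcal W}\langle w,u\rangle$. Where $\sigma$ is differentiable, $\nabla\sigma(u)$ is the unique maximizer. The function $\sigma$ is semialgebraic. By cell decomposition, it is $C^2$ on each of finitely many connected open sets whose union is dense in $\mathbb R^d$ (van den Dries 1998, Chapter 7).

Suppose that its Hessian vanished on all these sets. Then $\nabla\sigma$ would take finitely many values $z_i\in\mathcal W$ there. The identity $\sigma(u)=\max_i\langle z_i,u\rangle$ would hold on a dense set, hence everywhere, and $\mathcal W$ would be a polytope. So, by homogeneity, there is a unit vector $u$ near which $\sigma$ is $C^2$ and at which $H:=\nabla^2\sigma(u)\ne0$.

Let $z:=\nabla\sigma(u)$. Choose $\bar w\in\mathbb R^d$ within $\epsilon/2$ of $w^*$ such that $p:=z-\bar w$ satisfies $Hp\ne0$. For small $t>0$, the function $\sigma$ is $C^2$ near $v:=(u+tp)/\|u+tp\|$, and
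$$z':=\nabla\sigma(v)=\nabla\sigma(u+tp)=z+tHp+o(t).$$
Then $\langle H(z'-z),p\rangle=t\|Hp\|^2+o(t)$. We can therefore fix $t$ such that
$$\gamma:=\frac{\langle H(z'-z),p\rangle}{\|p\|^2\,\big(1+\sigma(u)-\langle z',u\rangle\big)}>0.$$

For $w\in\mathcal W$, the point $w':=\mathrm{Proj}(w+\tau u)$ maximizes $\langle\,\cdot\,,w+\tau u-w'\rangle$ over $\mathcal W$. For large $\tau$, it follows that $w'=\nabla\sigma(u+(w-w')/\tau)$. Since $\mathcal W$ is bounded, $w'\to z$ as $\tau\to\infty$, and then
$$\mathrm{Proj}(w+\tau u)=z+\frac{H(w-z)}\tau+o(1/\tau),\tag{8}$$
uniformly in $w\in\mathcal W$. In the same way, $\mathrm{Proj}(w+\tau v)\to z'$ uniformly.

Give the three examples
$$[v,\ a,\ \sigma(v)+1],\qquad[u,\ a,\ \sigma(u)+1],\qquad\Big[\frac p{\|p\|},\ \frac a\gamma,\ \frac{\langle z,p\rangle}{\|p\|}\Big].$$
The trajectory depends on $\eta$ and $a$ only through $g:=\eta a$. The first two steps have $\tau\ge g$. As $g\to\infty$, uniformly in $w^0$, we have $w^1\to z'$ and, by (8),
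$$g\,(w^2-z)\to\frac{H(z'-z)}{1+\sigma(u)-\langle z',u\rangle}.$$
Before projection, the third state is therefore
$$w^2-\frac{g\,\langle w^2-z,p\rangle}{\gamma\|p\|^2}\,p\ \to\ z-p=\bar w.$$
Choose $a$ so large that this point is within $\epsilon/2$ of $\bar w$ for all $g\ge\eta_{\min}a$ and all $w^0$. Projection does not increase the distance to $w^*$, so the lecture is $\epsilon$-universal.

*Part 2.* Fix a lecture and a state $w^0\in\partial\mathcal W$. We show by induction on $t$ that, for all large $\eta$, the state $w^t$ is a boundary point independent of $\eta$.

Assume this for $t$. Then $w^{t+1}=\mathrm{Proj}(w^t+\eta\xi)$ for a fixed vector $\xi$. If $\xi=0$, there is nothing to prove. Otherwise, recall that the projection onto a polytope is affine on each of finitely many polyhedra that cover $\mathbb R^d$. For large $\eta$, the point $w^t+\eta\xi$ lies outside $\mathcal W$ and stays in one of these polyhedra. Its projection is then a bounded affine function of $\eta$, hence a constant, and it lies on $\partial\mathcal W$.

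So for large $\eta$, the final error is at least $\mathrm{dist}(w^*,\partial\mathcal W)$. ∎

### Proof of Corollary 7

For $i\ge1$, define $\rho_i$ by $U(\rho_i,\epsilon)=2^i$. Concatenate the lectures of Theorem 2 for $\eta_{\min}=\rho_1/A,\ \rho_2/A,\dots$. The $i$-th has length $\mathcal O(2^i)$.

Given $\eta$, let $i\ge1$ be least such that $2^i\ge U(\eta A,\epsilon)$. Then $\eta A\ge\rho_i$, so the $i$-th lecture teaches the student from whatever state it has reached. This lecture ends at time $\mathcal O(2^i)=\mathcal O(U(\eta A,\epsilon))$. ∎
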